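# The Approximability of Linear Maximization over Permutation Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of maximizing a non-negative linear objective function over a permutation group of degree $n$ given by generators. A random group element approximates the optimum within a factor of $n$ in expectation. We show that the factor $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$, even for transitive 2-groups and even if the objective counts agreements with a given permutation. For solvable groups of derived length at most $d$, with $d$ fixed, we determine the exact exponent: the factor $O(n^{d/(d+1)})$ can be achieved in quasi-polynomial time, whereas $n^{d/(d+1)-\varepsilon}$ is NP-hard. Both hardness factors also hold for binary objective functions over automorphism groups of graphs. Under randomized reductions, it is NP-hard to tell whether the Hamming distance of a permutation from a group is at most $\varepsilon n$ or at least $n-n^{\varepsilon}$. Finally, we prove the conjecture of Buchheim and Jünger that separating their homomorphism constraints for $t=2$ is NP-hard.

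*Key words:* permutation groups, hardness of approximation, derived length, Hamming distance

*MSC:* 20B40, 68Q17, 90C27

## 1 Introduction

Given generators of a permutation group on $n$ points, one can decide in polynomial time whether a permutation belongs to the group [22]. If it does not, it is natural to ask for a group element that agrees with it on many points. Buchheim and Jünger [4] placed this question in the framework of linear optimization over permutation groups, their main application being automorphism groups of graphs. They proved NP-hardness, gave a complete linear description of the associated polytope, and developed a branch & cut-algorithm. In their experiments, good solutions were usually found very early. This raises the question of how good a solution an efficient algorithm can guarantee.

Exact optimization is hard already for very simple groups. This was shown for abelian groups of exponent two in [3,4,18], and for cyclic groups by Rosowski [19]. Arvind and Joglekar [1] studied exact and approximate distance minimization. For graphs, deciding whether some isomorphism respects given lists is NP-complete by a result of Lubiw [17]; see also [16]. Over abelian groups, maximizing agreement amounts to satisfying many linear equations, and strong inapproximability results for that task follow from probabilistically checkable proofs [8,13,20]. However, abelian groups cannot settle the question, as we will see that they admit a $2\sqrt n$-approximation.

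We show that non-commutativity makes the problem harder, and by exactly how much. For derived length at most $d$, the threshold between quasi-polynomial time and NP-hardness lies at the factor $n^{d/(d+1)}$. The exponents $\frac12,\frac23,\frac34,\dots$ tend to one, so for general groups the exponent of the trivial algorithm is optimal. The lower bound for $d=1$ should be regarded as a variant of the known results on linear equations. To our knowledge, no exponent above $\frac12$ was known before.

The optimal exponent is attained by a simple method, which branches to logarithmic depth and then dives greedily. For the lower bound, we let a group act on a tree in such a way that the answer to one test serves as the random string of the next. This requires tests that are invariant under translations of the random string, and constructing them is the main part of the work. Our deterministic reduction starts from 3SAT and does not use the PCP theorem.

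The problems and main results are stated in Sect. 2. Sect. 3 contains the algorithm and Sect. 4 the reductions. In Sect. 5, we turn to cutting planes and prove the conjecture from [4].

## 2 The Maximization Problem

Throughout, $X$ is a set of $n$ points, and groups of permutations of $X$ are given by generators.

**Problem 1** *Given a permutation group $G$ over $X$ and a function $c\colon X^2\to\mathbf Q_{\ge0}$, find $\pi\in G$ maximizing $c(\pi)=\sum_{i\in X}c(i,\pi(i))$.*

For exact optimization, this is equivalent to the minimization problem of [4]. That problem admits no finite approximation factor in polynomial time unless P = NP, since deciding whether its optimum is zero is NP-complete [4]. We are particularly interested in two special cases of Problem 1. We say that $\pi$ *uses* the pair $(i,j)$ if $\pi(i)=j$.

**Problem 2** *Given $G$ and a set $R\subseteq X^2$ of allowed pairs, find $\pi\in G$ using as many pairs of $R$ as possible.*

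**Problem 3** *Given $G$ and a permutation $\overline\pi$ of $X$, find $\pi\in G$ maximizing $\#\{i\in X\mid\pi(i)=\overline\pi(i)\}$.*

An algorithm *approximates within $\alpha$* if its solution has at least $1/\alpha$ times the optimal value. The derived series of $G$ is given by $G_0=G$ and $G_l=[G_{l-1},G_{l-1}]$, and $G$ has *derived length at most $d$* if $G_d=1$.

**Theorem 4** *For groups of derived length at most $d\ge1$, Problem 1 can be approximated within $(d+1)\,n^{d/(d+1)}$. For transitive groups, the factor improves to $d\,n^{(d-1)/d}$. The algorithm is deterministic, and its runtime is $n^{O(\log n)}$ times a polynomial in the input size. For $d=1$, the runtime is polynomial.*

**Theorem 5** *Fix $d\ge1$ and $\varepsilon>0$. From a 3SAT formula one can compute, in deterministic polynomial time, 2-groups $G^\circ\le G$ over a set $X$, a set $R\subseteq X^2$, and a permutation $\overline\pi$ using only pairs of $R$, with the following properties.*

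*(a) $G^\circ$ has derived length at most $d$, and $G$ is transitive of derived length at most $d+1$.*

*(b) If the formula is satisfiable, then some element of $G^\circ$ uses $n$ pairs of $R$, and some element of $G^\circ$ agrees with $\overline\pi$ on at least $n^{1-\varepsilon}$ points.*

*(c) Otherwise, every element of $G$ uses at most $n^{1/(d+1)+\varepsilon}$ pairs of $R$.*

With randomization, the agreement in (b) can be made almost perfect.

**Theorem 6** *Fix $d\ge1$ and $\varepsilon>0$. From a 3SAT formula one can compute, in randomized polynomial time, 2-groups $G^\circ\le G$ satisfying (a) and a permutation $\overline\pi$ such that the following holds. If the formula is satisfiable, then some element of $G^\circ$ agrees with $\overline\pi$ on at least $(1-\varepsilon)n$ points. Otherwise, with probability at least $\frac12$, every element of $G$ agrees with $\overline\pi$ on at most $n^{1/(d+1)+\varepsilon}$ points.*

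Applying these theorems to $G^\circ$ or to $G$, and choosing $d$ large where it is not prescribed, we obtain

**Corollary 7** *For every fixed $\varepsilon>0$, it is NP-hard to approximate Problems 1, 2 and 3*

- *within $n^{1-\varepsilon}$ for transitive 2-groups,*
- *within $n^{d/(d+1)-\varepsilon}$ for groups of derived length at most $d$, for each fixed $d\ge1$,*
- *within $n^{(d-1)/d-\varepsilon}$ for transitive groups of derived length at most $d$, for each fixed $d\ge2$.*

*Unless NP = ZPP, no polynomial time algorithm can distinguish whether the Hamming distance of $\overline\pi$ from a transitive 2-group is at most $\varepsilon n$ or at least $n-n^\varepsilon$.*

In particular, no quasi-polynomial algorithm improves either exponent in Theorem 4, unless all of NP can be solved in quasi-polynomial time.

## 3 The Enumeration Algorithm

The algorithm enumerates the images of $t$ points and completes each choice by the method of conditional expectations.

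**Lemma 8** *For $t\ge1$, one can find in time $n^{2t}$ times a polynomial an element $\pi\in G$ such that*
$$c(\pi)\ge\sum_{i\in X}\frac{c(i,g(i))}{|Hi|}$$
*for every $g\in G$ and every pointwise stabilizer $H$ of at most $t$ points, including $H=G$.*

**PROOF.** The average of $c$ over a coset $gH$ is
$$\sum_{i\in X}\frac1{|Hi|}\sum_{j\in Hi}c(i,g(j))\;.$$
It is at least the sum in the statement, and it can be computed in polynomial time. If $H$ moves a point $i$, then $gH$ splits into at most $n$ cosets of the stabilizer $H_i$, which can also be computed in polynomial time [22]. We pass to the one with the largest average. After at most $n$ such steps, we reach an element whose value is at least the original average.

We do this for all cosets of all pointwise stabilizers of $t$-tuples, repetitions allowed, and for $G$ itself. There are at most $n^{2t}+1$ such cosets, and we return the best element found. □

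**PROOF of Theorem 4.** Apply Lemma 8 with $t=1+\lfloor\log_2n\rfloor$. Let $g$ be optimal and write $c^*(Y)=\sum_{i\in Y}c(i,g(i))$ for $Y\subseteq X$. For $i\in X$, define
$$q_0(i)=\frac n{|Gi|}\;,\qquad q_l(i)=\frac{|G_{l-1}i|}{|G_li|}\quad(l=1,\dots,d)\;.$$
The product of these numbers is $n$. As all $G_l$ are normal, they are constant on the orbits of $G$. Let $Q=n^{1/(d+1)}$. The $G$-invariant sets $X_l=\{i\mid q_l(i)\ge Q\}$ cover $X$, so $c^*(X_l)\ge c(g)/(d+1)$ for some $l$. It suffices to show
$$c(\pi)\ge\frac Qn\,c^*(X_l)\;.\tag1$$
For $l=0$, this is Lemma 8 with $H=G$.

Let $l\ge1$. The set $X_l$ is a union of orbits of $G_{l-1}$, and one of them, say $B$, satisfies $c^*(B)\ge c^*(X_l)|B|/n$. Let $\mathcal B$ be the set of orbits of $G_l$ in $B$. The group $A$ induced by $G_{l-1}$ on $\mathcal B$ is transitive and abelian, hence regular. Choose $\beta\in\mathcal B$ and generators $a_1,\dots,a_e$ of $A$ with $e\le\log_2n$. Pick one point from each of $\beta,a_1\beta,\dots,a_e\beta$, and let $H$ be the pointwise stabilizer of these points in $G$.

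Every $h\in H$ preserves $B$ and induces a permutation $\bar h$ of $\mathcal B$ that normalizes $A$. The element $\bar ha_j\bar h^{-1}$ of $A$ maps $\beta$ to $a_j\beta$, so it equals $a_j$ by regularity. Thus $\bar h$ centralizes $A$ and fixes $\beta$, which implies $\bar h=1$. Consequently $|Hi|\le|G_li|\le|B|/Q$ for all $i\in B$. Lemma 8 gives $c(\pi)\ge c^*(B)Q/|B|$, and (1) follows.

If $G$ is transitive, then $q_0=1$, and we argue in the same way with $Q=n^{1/d}$ and $l\in\{1,\dots,d\}$. If $d=1$, the stabilizer of one point of $B$ fixes all of $B$, so $t=1$ is enough. □

## 4 The Reductions

### 4.1 Invariant Families

Let $V$ be a vector space over $\mathbf F_2$ with $q$ elements. An *invariant family* is a non-empty affine $\mathbf F_2$-space $\mathcal C$ of maps $V\to V$ that contains, together with $f$, all maps $a\mapsto f(a+b)+b'$ for $b,b'\in V$. We write $\mathcal C=w+K$ with a linear space $K$, and specify $\mathcal C$ by the value tables of $w$ and of a basis of $K$. The space $K$ contains the constants and is closed under translations of the argument. For $\Lambda\subseteq V$, put
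$$\operatorname{val}(\Lambda)=\max_{f\in\mathcal C}|f^{-1}(\Lambda)|\;.$$
The next two statements are proved in Sects. 4.3 and 4.4.

**Proposition 9** *Fix $\eta>0$. From a 3SAT formula one can compute in polynomial time an invariant family with $\dim K\le q^\eta$ and a set $\Lambda\ni0$ such that the following holds. If the formula is satisfiable, then $\operatorname{val}(\Lambda)=q$ and $\operatorname{val}(\{0\})\ge q^{1-\eta}$. Otherwise, $\operatorname{val}(\Lambda)\le q^\eta$.*

**Proposition 10** *Fix $\eta>0$. From a 3SAT formula one can compute in randomized polynomial time an invariant family such that the following holds. If the formula is satisfiable, then $\operatorname{val}(\{0\})\ge(1-\eta)q$. Otherwise, $\operatorname{val}(\{0\})\le q^\eta$ with probability at least $\frac12$.*

We first explain how an invariant family yields a group. The construction resembles the finitely constrained groups of tree automorphisms studied by Grigorchuk and Šunić; see [23]. Let $X=V^{d+1}$, and consider permutations of the form
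$$g(a_0,\dots,a_d)=\big(a_0+g_0,\;a_1+g_1(a_0),\;\dots,\;a_d+g_d(a_0,\dots,a_{d-1})\big)\;.\tag2$$
Let $G$ consist of those $g$ for which
$$g_i(a_0,\dots,a_{i-2},\,\cdot\,)\in K\quad\text{for all }i=1,\dots,d\text{ and all }a_0,\dots,a_{i-2}\;.$$
Let $G^\circ$ be the subset with $g_0=0$. Define $\overline\pi$ by (2) with $g_0=0$ and $g_i=w(a_{i-1})$. Given $\Lambda\ni0$, let
$$R=\{(a,b)\in X^2\mid b_i+a_i+w(a_{i-1})\in\Lambda\text{ for }i=1,\dots,d\}\;.$$
Then $\overline\pi$ uses only pairs of $R$.

**Lemma 11** *$G^\circ$ and $G$ are 2-groups satisfying Theorem 5(a), and generators can be listed in time polynomial in $n$. The maximum number of pairs of $R$ used by an element is $q\operatorname{val}(\Lambda)^d$, both for $G$ and for $G^\circ$. Some element of $G^\circ$ agrees with $\overline\pi$ on $q\operatorname{val}(\{0\})^d$ points.*

**PROOF.** Let $g,h\in G$ and $b=g(a)$. The $i$-th function of $h\circ g$ is $g_i(a_0,\dots,a_{i-1})+h_i(b_0,\dots,b_{i-1})$. Once $a_0,\dots,a_{i-2}$ are fixed, so are $b_0,\dots,b_{i-2}$, and $b_{i-1}$ is a translate of $a_{i-1}$. Hence $h\circ g\in G$, and $G$ is a group. It is transitive because $K$ contains the constants.

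Let $G^{[i]}$ be the subgroup with $g_0=\dots=g_{i-1}=0$. On $G^{[i]}$, the map $g\mapsto g_i$ is a homomorphism to an elementary abelian 2-group with kernel $G^{[i+1]}$. As $G=G^{[0]}$, $G^\circ=G^{[1]}$ and $G^{[d+1]}=1$, this proves (a). As generators we take elements with only one non-zero $g_i$. For $i=0$, it is a basis vector of $V$. For $i\ge1$, it is a basis element of $K$ for one choice of $a_0,\dots,a_{i-2}$ and zero for all others.

We have $(a,g(a))\in R$ if and only if $g_i(a_0,\dots,a_{i-1})+w(a_{i-1})\in\Lambda$ for all $i\ge1$. Given $a_0,\dots,a_{i-2}$, the $i$-th condition leaves at most $\operatorname{val}(\Lambda)$ choices for $a_{i-1}$, while $a_d$ is free. This gives the upper bound. Conversely, for $f\in\mathcal C$, take $g_0=0$ and $g_i=(f+w)(a_{i-1})$. This element of $G^\circ$ uses $q|f^{-1}(\Lambda)|^d$ pairs of $R$ and agrees with $\overline\pi$ on $q|f^{-1}(0)|^d$ points. □

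**PROOF of Theorems 5 and 6.** Since $n=q^{d+1}$, we have
$$q\cdot q^{d(1-\eta)}\ge n^{1-\eta},\qquad q\cdot\big((1-\eta)q\big)^d\ge(1-d\eta)n,\qquad q\cdot q^{d\eta}\le n^{1/(d+1)+\eta}$$
for $0<\eta<1$. Assume $\varepsilon<1$ and put $\eta=\varepsilon/d$. For Theorem 5, apply Lemma 11 to Proposition 9. For Theorem 6, apply it to Proposition 10 with $\Lambda=\{0\}$. □

### 4.2 Polynomial Equations

Our invariant families are built from homogeneous polynomials. Translations create terms of lower degree, so we need bounds that hold whatever these terms are. In the following, $F$ is a finite field of characteristic two. Dimensions of algebraic sets refer to its algebraic closure $\overline F$.

**Lemma 12** *Consider $E$ polynomials over $F$ in $k$ variables, of degree at most $D\ge1$. If the common zero set of their homogeneous parts of degree $D$ has dimension at most $e$, then the polynomials have at most $D^E|F|^e$ common zeros in $F^k$.*

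**PROOF.** Let $Y$ be an irreducible component of their zero set, of dimension $\delta\ge1$. Its projective closure meets the hyperplane at infinity in dimension $\delta-1$, and the parts of degree $D$ vanish on the cone over this intersection. Hence $\delta\le e$. By the Bézout inequality [14], the degrees of all components add up to at most $D^E$. Finally, an affine variety of dimension $\delta$ and degree $\Delta$ contains at most $\Delta|F|^\delta$ points of $F^k$; see [5]. □

The next lemma allows us to run many copies of a test on one random string. The maps are those of Forbes and Shpilka [10], and the root count is the folded Wronskian argument of Guruswami and Kopparty [11]; see also [9]. We apply it to tangent spaces.

**Lemma 13** *Let $1\le s\le k$ and $|F|>kr$. There are explicit linear maps $\varphi_1,\dots,\varphi_r\colon F^k\to F^s$ with the following property. If an algebraic set $Z\subseteq\overline F^s$ has codimension at least $\mu\ge1$, and $r\mu\ge(1-\delta)k$ with $0\le\delta\le1$, then*
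$$\dim\bigcap_{i=1}^r\varphi_i^{-1}(Z)\le\delta k+\sqrt{ks}\;.$$

**PROOF.** Identify $F^k$ with the univariate polynomials of degree less than $k$. For a generator $\gamma$ of $F^*$, put $\varphi_i(f)=(f(\gamma^{ki+b}))_{0\le b<s}$.

Let $Y$ be an irreducible component of the intersection, of dimension $e$. We may assume $e\ge s$. A general point $y\in Y$ is smooth, and each $\varphi_i(y)$ is a smooth point of the closure of $\varphi_i(Y)$. The tangent space $T$ of $Y$ at $y$ therefore has dimension $e$ and satisfies $\dim\varphi_i(T)\le s-\mu$ for all $i$.

For a basis $f_1,\dots,f_e$ of $T$, consider
$$W(x)=\det\big(f_a(\gamma^bx)\big)_{1\le a\le e,\;0\le b<e}\;.$$
A change of basis multiplies $W$ by a non-zero constant. If the $f_a$ have distinct degrees, the leading coefficient is a non-zero multiple of the Vandermonde determinant of the $\gamma^{\deg f_a}$. So $W\ne0$ and $\deg W\le e(k-1)-\binom e2$. Choosing a basis with distinct orders at zero shows that $x^{\binom e2}$ divides $W$. Hence $W$ has at most $e(k-e)$ non-zero roots, counted with multiplicity.

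The points $x=\gamma^{ki-j}$ with $1\le i\le r$ and $0\le j\le e-s$ are distinct. At such a point, the columns $j,\dots,j+s-1$ have rank $\dim\varphi_i(T)\le s-\mu$. The matrix thus has corank at least $\mu$, and $W$ vanishes to order at least $\mu$. We obtain
$$(1-\delta)k(e-s)\le r\mu(e-s+1)\le e(k-e)\;.$$
This yields $e^2\le\delta ke+ks$, and the assertion follows. □

### 4.3 The Deterministic Construction

We start from a gap for the rank of matrices. Gaps of this kind, obtained from moment matrices, are due to Khot and Saket [15] and to Guruswami, Ren and Tang [12]. We give a short proof of the version needed here.

**Lemma 14** *Fix $j\ge1$. From a 3SAT formula and $F$ one can compute in polynomial time a non-empty affine space $\mathcal M$ of $N\times N$ matrices over $F$, where $N$ does not depend on $F$, such that the following holds. If the formula is satisfiable, then $\mathcal M$ contains a matrix $bb^{\mathsf T}$. Otherwise, every matrix in $\mathcal M$ has rank at least $2^j$.*

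**PROOF.** Let $P_i$ be the space of $F$-valued functions of the Boolean variables $x_1,x_2,\dots$ spanned by the multilinear monomials of degree at most $i$. Put $N=\dim P_{3j}$. Adding unused variables, we may assume $N\ge2^j$. For each clause, the indicator function $\chi$ of its violation is a product $\ell_1\ell_2\ell_3$ of factors of the form $x_l$ or $1-x_l$.

Consider the linear maps $y\colon P_{6j}\to F$ with $y(1)=1$ and $y(u\chi)=0$ for all $u\in P_{3j}$ and all clauses. Let $\mathcal M$ consist of the matrices of the corresponding bilinear forms $y(uv)$ on $P_{3j}$. Evaluation at a satisfying assignment is such a map and gives a matrix $bb^{\mathsf T}$. If no such map exists, the formula is unsatisfiable and we let $\mathcal M$ consist of the identity matrix instead.

Now let the formula be unsatisfiable and fix $y$. Call a 0/1-valued function $T$ *live* if $y(T)\ne0$. We claim that for every live $T\in P_{3i}$ with $i<j$ there are two live functions in $P_{3i+3}$ whose supports are disjoint subsets of the support of $T$.

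Put $y'(u)=y(Tu)/y(T)$. If $y'(x_l)\notin\{0,1\}$ for some $l$, take $Tx_l$ and $T(1-x_l)$. Otherwise, the values $y'(x_l)$ form an assignment, which violates some clause. For this clause, $y'(\ell_1)=y'(\ell_2)=y'(\ell_3)=1$, whereas $y'(\ell_1\ell_2\ell_3)=0$. Let $(u,v)=(\ell_1,\ell_2)$ if $y'(\ell_1\ell_2)\ne1$, and $(u,v)=(\ell_1\ell_2,\ell_3)$ otherwise. In both cases $y'(u)=y'(v)=1\ne y'(uv)$. So $Tu(1-v)$ and $Tv(1-u)$ are live, which proves the claim.

Starting from $T=1$, we get $2^j$ live functions in $P_{3j}$ with disjoint supports. On these, the form $y(uv)$ is diagonal with non-zero diagonal entries. □

Next we compress these matrices to constant size. Fix $m\ge2$ and put $L=2m^2$. Let
$$v(x,y)=(x^{N-1},x^{N-2}y,\dots,y^{N-1})^{\mathsf T},\qquad u(\zeta)=\sum_{l=1}^L\lambda_l\,v(x_l,y_l)\;,\tag3$$
where $\zeta=(\lambda_l,x_l,y_l)_{l\le L}$ consists of $3L$ variables. For $z=(\zeta_1,\dots,\zeta_m,\xi_1,\dots,\xi_m)$, define the $m\times m$ matrix
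$$\Phi_M(z)=\big(u(\zeta_\alpha)^{\mathsf T}M\,u(\xi_\beta)\big)_{\alpha,\beta}\;.$$
Its entries are forms of degree $2N$ in $12m^3$ variables, and they depend linearly on $M$.

**Lemma 15** *If $\operatorname{rank}M\ge m^2+m$, then $\{z\mid\operatorname{rank}\Phi_M(z)\le1\}$ has codimension at least $(m-1)^2$.*

**PROOF.** We repeatedly use that a constructible subset of a product of affine spaces has codimension at least $e$ if all its fibers over one factor do.

First we claim that $\{\zeta\mid u(\zeta)\in U\}$ has codimension at least $e$ whenever $1\le e\le m^2$ and the subspace $U\subseteq\overline F^N$ has codimension at least $e$. We may assume that $U$ has codimension exactly $e$. Where the vectors $v(x_l,y_l)$ span $\overline F^N/U$, the $\lambda_l$ must satisfy $e$ independent linear equations. Elsewhere, there is a set $J$ of $e-1$ indices such that all these vectors lie in the proper subspace spanned by $U$ and the vectors indexed by $J$. Fix $J$ and the pairs $(x_l,y_l)$ with $l\in J$. Then each of the other $L-e+1\ge e$ pairs is a zero of a fixed non-zero binary form. This proves the claim.

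Consider the points $z$ at which some $Mu(\xi_\beta)$ lies in the span of the other $m-1$ such vectors. When these are fixed, $u(\xi_\beta)$ lies in a subspace of codimension at least $\operatorname{rank}M-(m-1)\ge m^2$. By the claim, these points form a set of codimension at least $m^2$.

At all other points, the map $u\mapsto(u^{\mathsf T}Mu(\xi_\beta))_\beta$ is onto $\overline F^m$. If $\Phi_M(z)$ has rank at most one, all rows are multiples of some row $\alpha_0$. Fix $\alpha_0$, $\zeta_{\alpha_0}$ and all $\xi_\beta$. Each of the other $m-1$ vectors $u(\zeta_\alpha)$ then lies in a fixed subspace of codimension at least $m-1$. By the claim, this gives codimension at least $(m-1)^2$. □

**PROOF of Proposition 9.** Choose $m\ge\max\{2,4/\eta\}$ and apply Lemma 14 with $2^j\ge m^2+m$. Put $r=s=12m^3$ and $k=rm^2$, and let $|F|$ be the least power of two that is at least $(4N)^{km^2}$. Let $V=F^k$, so that $q=|F|^k$ is polynomial in the size of the formula. We also view the elements of $V$ as $r$-tuples of $m\times m$ matrices. Let $\Lambda$ be the set of tuples in which all matrices have rank at most one. With the maps of Lemma 13, define
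$$\Psi_M(a)=\big(\Phi_M(\varphi_1a),\dots,\Phi_M(\varphi_ra)\big)\;.$$
Let $\mathcal C$ consist of all maps $\Psi_M+p$, where $M\in\mathcal M$ and $p\colon V\to V$ is a polynomial map of degree less than $2N$. This is an invariant family, and
$$\dim_{\mathbf F_2}K\le k(2N+1)^k\log_2|F|\le|F|^2\le q^\eta\;.$$

Suppose that the formula is satisfiable, and take $M=bb^{\mathsf T}$. Then $\Phi_M(\varphi_ia)=x_i(a)y_i(a)^{\mathsf T}$, where $x_i$ and $y_i$ are vectors of $m$ forms of degree $N$. Hence $\operatorname{val}(\Lambda)=q$. The map $a\mapsto(x_i(a))_{i\le r}$ takes some value $(c_i)_{i\le r}$ at least $q/|F|^{mr}=q^{1-1/m}$ times. The map
$$a\mapsto\big((x_i(a)-c_i)\,y_i(a)^{\mathsf T}\big)_{i\le r}$$
vanishes at all these points. It belongs to $\mathcal C$, as it differs from $\Psi_M$ in degree $N$ only.

Suppose that the formula is unsatisfiable, and let $f=\Psi_M+p\in\mathcal C$. The condition $f(a)\in\Lambda$ is the vanishing of at most $km^2$ minors of order two. They have degree at most $4N$, and their parts of degree $4N$ are the minors of $\Psi_M$. By Lemma 15, we can apply Lemma 13 with $\mu=(m-1)^2$ and $\delta=2/m$. So these parts vanish on a set of dimension at most $2k/m+\sqrt{ks}=3k/m$. Lemma 12 now gives
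$$|f^{-1}(\Lambda)|\le(4N)^{km^2}|F|^{3k/m}\le q^{4/m}\le q^\eta\;.\qquad\square$$

### 4.4 The Randomized Construction

Here we use the hardness of the binary nearest codeword problem, due to Dinur, Kindler, Raz and Safra [7]. Given a non-empty affine subspace $\mathcal A\subseteq\mathbf F_2^N$ and an integer $1\le\omega\le N$, it is NP-hard to distinguish whether the minimum Hamming weight in $\mathcal A$ is at most $\omega$ or at least $\omega\log^2N$. Their gap is in fact $N^{\Omega(1/\log\log N)}$. We may assume that $N$ exceeds any given constant.

**PROOF of Proposition 10.** Choose $m\ge\max\{2,2/\eta\}$ and put $k=2m^2$. Let $|F|$ be the least power of two that is at least $N^k$. Let $V=(F^k)^m$, so that $q=|F|^{2m^3}$.

Take the maps of Lemma 13 with $r=k$ and $s=2$, and $v$ as in (3). For $y\in\mathbf F_2^N$, define $H_y\colon F^k\to F^k$ by $H_y(b)=(y^{\mathsf T}v(\varphi_ib))_{i\le k}$. If $y\ne0$, then $y^{\mathsf T}v$ is a non-zero binary form. Lemma 13 with $\mu=1$ and $\delta=0$ shows that the zero set of $H_y$ has dimension at most $2m$. By Lemma 12,
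$$H_y+p\ \text{ has at most }|F|^{2m+1}\text{ zeros if }y\ne0\text{ and }\deg p<N-1\;.\tag4$$

Let $\Sigma$ be an $\mathbf F_2$-space whose size $S$ is the least power of two with $S\ge m^2\omega$. Choose $\mathbf F_2$-linear maps $\theta_1,\dots,\theta_N\colon V\to\Sigma$ independently and uniformly at random. A *table* is a tuple $\tau$ of functions $\tau_1,\dots,\tau_N\colon\Sigma\to\mathbf F_2$ with $(\sum_{\sigma\in\Sigma}\tau_j(\sigma))_{j\le N}\in\mathcal A$. Write $\tau[a]=(\tau_j(\theta_ja))_{j\le N}$. For $a=(a_1,\dots,a_m)\in V$, put $a^{<i}=(a_1,\dots,a_{i-1},0,\dots,0)$.

Let $\mathcal C$ consist of all maps $f=(f_1,\dots,f_m)$ such that $f_1$ is constant and
$$f_i(a)=H_{\tau^i[a^{<i}]}(a_i)+p_{i,a^{<i}}(a_i)\qquad(i=2,\dots,m)\;.$$
Here the $\tau^i$ are tables, and the $p_{i,a^{<i}}$ are arbitrary polynomial maps of degree less than $N-1$. The set $\mathcal C$ is a linear image of an affine space of polynomial dimension, so it can be computed in polynomial time. Translating $a$ translates the arguments of the functions $\tau^i_j$, which preserves their sums, and otherwise changes only terms of lower degree. Hence $\mathcal C$ is an invariant family.

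Suppose that $y\in\mathcal A$ has weight at most $\omega$. Choose $\sigma_j\in\Sigma$ uniformly at random and let $\tau_j$ be $y_j$ times the indicator function of $\sigma_j$. Use this table for all $i$, and let $f_1$ and all $p_{i,a^{<i}}$ be zero. For each $a$, the probability of $f(a)\ne0$ is at most $m\omega/S\le1/m$. Thus $\operatorname{val}(\{0\})\ge(1-\eta)q$ for every choice of the $\theta_j$.

Now suppose that all weights in $\mathcal A$ are at least $\omega\log^2N$. We claim that, with probability at least $\frac12$,
$$\#\{a\in V\mid\tau[a]=0\}\le|F|\quad\text{for every table }\tau\;.\tag5$$
Put $\Delta=2\lceil2S\ln q\rceil=O(\omega\log N)$. Every table has at least $\Delta$ non-zero functions $\tau_j$. So if (5) fails, there are a set $J$ of $\Delta$ indices and elements $\sigma_j\in\Sigma$ such that at least $|F|$ non-zero vectors $a$ satisfy $\theta_ja\ne\sigma_j$ for all $j\in J$.

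Fix $J$ and the $\sigma_j$. Starting with $Y=V\setminus\{0\}$, reveal the maps $\theta_j$ for $j\in J$ one at a time, and remove from $Y$ all $a$ with $\theta_ja=\sigma_j$. Call a step *weak* if it starts with $|Y|\ge|F|$ and removes fewer than $|Y|/(2S)$ vectors. The values of $\theta_j$ at distinct non-zero vectors are uniform and pairwise independent. By Chebyshev's inequality, each step is weak with conditional probability at most $4S/|F|$. If $|F|$ vectors survive, then at least $\Delta/2$ steps are weak, because $q(1-\frac1{2S})^{\Delta/2}\le1$. Summing over $J$, the $\sigma_j$ and the set of weak steps, we see that (5) fails with probability at most
$$(NS)^\Delta\,2^\Delta\left(\frac{4S}{|F|}\right)^{\Delta/2}=\left(\frac{16N^2S^3}{|F|}\right)^{\Delta/2}.$$
This is at most $\frac12$ for large $N$, since $S\le2m^2N$ and $|F|\ge N^8$.

Assume (5) and let $f\in\mathcal C$. For a zero $a$ of $f$, let $i\ge2$ be the largest index with $\tau^i[a^{<i}]=0$, or $i=1$ if there is none. Given $i$, there are at most $|F|$ choices for $(a_1,\dots,a_{i-1})$ and $|F|^k$ choices for $a_i$. By (4), there are at most $|F|^{2m+1}$ choices for each later block. Hence
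$$|f^{-1}(0)|\le m\,|F|^{1+2m^2+(m-1)(2m+1)}\le|F|^{4m^2}=q^{2/m}\le q^\eta\;.\qquad\square$$

### 4.5 Automorphism Groups of Graphs

The lower bounds persist in the application that motivated [4]. Here $n$ denotes the number of vertices.

**Theorem 16** *Fix $d\ge1$ and $\varepsilon>0$. It is NP-hard to approximate Problem 1 within $n^{d/(d+1)-\varepsilon}$, even if $c$ is binary and $G$ is the full automorphism group of a given simple graph and has derived length at most $d$.*

**PROOF.** Take the group $G^\circ$ obtained from Proposition 9, and let $\kappa=\dim K$. Then $\log_2q\le\kappa\le q^\eta$. We first build a graph with colored vertices and edges.

Consider the tree on $V^0\cup\dots\cup V^{d+1}$ in which $(p,a)$ is a child of $p$. Color its nodes by depth, and give the node $0\in V^1$ a color of its own. For every vector $e$ of a fixed $\mathbf F_2$-basis of $V$, join all siblings $(p,a)$ and $(p,a+e)$ by an edge of color $e$. The automorphisms of this graph are exactly the maps (2) with $g_0=0$ and arbitrary $g_1,\dots,g_d$.

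For a node $x$ of depth $i\in\{1,\dots,d\}$, write $t_x=g_i(x)$. Then $g\in G^\circ$ if and only if there are $h_x\in K$ with
$$h_x(0)=t_x\qquad\text{and}\qquad h_{(p,a+e)}=h_{(p,a)}(\,\cdot+e)\tag6$$
for all these nodes and all basis vectors $e$. Indeed, (6) says precisely that $h_{(p,a)}=g_i(p,a+\cdot\,)$, which also shows that the $h_x$ are unique.

In coordinates, (6) is a list of homogeneous linear equations over $\mathbf F_2$ for each node $x$. It involves unknowns of $x$ and of its adjacent siblings, and it has the same form for all $x$. Introducing partial sums as further unknowns of $x$, we obtain $O(\kappa^3)$ unknowns and equations per node, with at most three unknowns per equation.

We encode them by the gadgets of Cai, Fürer and Immerman [6]. For each unknown of $x$, add two vertices representing its values. For each equation of $x$, add one vertex per solution, joined to the values that occur in this solution. Join all these vertices to $x$, and color them by the position of the unknown or equation in the list. Finally, for each coordinate of $t_x$, join each of its two values to the children $(x,a)$ for which $a$ has this value in that coordinate.

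An automorphism induces a map $g$ as in (2). It maps the two values of an unknown of $x$ to those of the corresponding unknown of $g(x)$, possibly exchanging them. Assign the value one to the unknown in case of an exchange, and zero otherwise. The edges to the children force $t_x=g_i(x)$. Every equation is satisfied, since the vertex of the zero solution must be mapped to the vertex of a solution. Conversely, each $g\in G^\circ$ extends in this way to exactly one automorphism. So restriction to $V^{d+1}$ is an isomorphism from the automorphism group to $G^\circ$.

The graph has $O(q^{d+1}\kappa^3)$ vertices and edges and $O(\kappa^3)$ colors. Subdivide all edges, turning edge colors into new vertex colors. Then attach pendant paths of lengths $1$, $2$ and $j+2$ to each vertex of color $j\ge1$, and forget the colors. This preserves the group and gives a simple graph with $O(q^{(d+1)(1+6\eta)})$ vertices. Let $c$ be one on the pairs used by $\overline\pi$ and zero elsewhere. For small $\eta$, the gap of Theorem 5 yields the assertion. □

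Letting $d$ grow gives hardness within $n^{1-\varepsilon}$ for automorphism groups of arbitrary graphs. Conversely, generators of an automorphism group can be computed in quasi-polynomial time [2], so Theorem 4 gives a matching quasi-polynomial algorithm even if only the graph is given.

## 5 The Cutting Planes

Let $P_G$ be the convex hull of the permutation matrices of $G$. Buchheim and Jünger suggest looking for larger classes of valid inequalities that can still be separated quickly. In the worst case, such classes cannot come close to $P_G$.

**Corollary 17** *Suppose that P ≠ NP. Consider any relaxation of $P_G$ over which linear functions can be maximized in polynomial time, given generators of $G$. For every $\varepsilon>0$, there are a transitive group and a binary objective function for which the relaxation has value at least $n$, while the optimum over $P_G$ is at most $n^\varepsilon$.*

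**PROOF.** Apply Theorem 5 with $\varepsilon/2$ and $d\ge2/\varepsilon$, and let $c$ be the indicator function of $R$. For satisfiable formulas, the relaxation has value at least $n$. If its value were less than $n$ for all unsatisfiable formulas, it would decide 3SAT. □

The implementation in [4] relies on the *homomorphism constraints for $t=2$*. These are the inequalities $\sum_{(i,j)\in I}x_{ij}\le1$, where no element of $G$ uses two different pairs of $I\subseteq X^2$. In [4, Sect. 4.1], their separation is conjectured to be NP-hard.

**Theorem 18** *It is NP-complete to decide whether a rational doubly stochastic matrix $\overline x$ violates a homomorphism constraint for $t=2$, even if $G$ is abelian and has three orbits.*

**PROOF.** Membership in NP is clear, as the condition on $I$ can be checked from the orbits of $G$ on $X^2$. We reduce from NOT-ALL-EQUAL 3SAT [21]. Name the literals by the numbers $2,\dots,h-1$, and write $\bar v$ for the negation of $v$. Let $G=\mathbf Z_h^3$ act by translation on the set $X$ of its $3h^2$ axis-parallel lines. Let $U\subseteq G\setminus\{0\}$ consist of

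- the three unit vectors,
- all cyclic shifts of $(v,\bar v,0)$ and $(v,\bar v,1)$, for every literal $v$,
- the point $(u,v,w)$, for every clause with literals $u,v,w$.

Writing $[g]$ for the permutation matrix of $g$, put
$$\overline x=\frac1{|U|-1}\Big(\sum_{g\in U}[g]-[0]\Big)\;.$$
Every line is fixed by a unit vector, so $\overline x$ is non-negative and hence doubly stochastic.

The group elements using a given pair of parallel lines form an axis-parallel line in $G$, and every such line arises in this way. Other pairs are never used and have value zero in $\overline x$. Hence the constraints correspond to families of disjoint axis-parallel lines. Such a constraint is violated if and only if the family covers $U$ but not $0$.

Give each plane $\{g\mid g_i=a\}$ a sign $\sigma_i(a)$. We say that the plane permits direction $i+1$ if the sign is positive, and direction $i-1$ otherwise, with indices modulo three. A line is *permitted* if both planes containing it permit its direction. Two lines of different directions meet if and only if they lie in a common plane of this kind. So the permitted lines are disjoint, and every disjoint family is permitted under suitable signs. Moreover, a point $g$ lies on a permitted line if and only if $\sigma_1(g_1),\sigma_2(g_2),\sigma_3(g_3)$ are not all equal.

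If a family of permitted lines covers $U$ but not $0$, then no permitted line contains $0$, since it would meet a line of the family in a unit vector. Thus a violated constraint exists if and only if the signs can be chosen so that they are all equal at $0$, but not all equal at any point of $U$.

By symmetry, assume $\sigma_i(0)=+$ for all $i$. The unit vectors then force $\sigma_i(1)=-$. The points of the second type now say exactly that $\sigma_i(v)\ne\sigma_{i+1}(\bar v)$ for all $i$ and all literals $v$. This is equivalent to $\sigma_1(v)=\sigma_2(v)=\sigma_3(v)\ne\sigma_1(\bar v)$ for all $v$, so that the signs form a truth assignment. The points of the third type say that no clause has three equal values. □

## 6 Conclusion

For solvable groups of derived length at most $d$, the best approximation exponent in quasi-polynomial time is $d/(d+1)$, unless NP has quasi-polynomial algorithms. It is attained by shallow enumeration followed by a greedy dive. For general groups, neither polynomial time heuristics nor polynomial time relaxations improve on the trivial exponent one, unless P = NP. Our hard instances are very large, so these results do not conflict with the good practical behavior reported in [4].

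Two questions remain open. We do not know whether the exponents of Theorem 4 can be reached in polynomial time for $d\ge2$, and we do not know whether the reduction of Theorem 6 can be made deterministic.
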